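\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\labelenumi}{\alph{enumi})}

\title{The response scale in robust exponential family regression:
Wilks' theorem, exact saddlepoint approximations and minimax efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference based on the density power divergence depends on the scale of the
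response. In exponential and Rayleigh regression the logarithm is known to stand
out among the power transformations: the divergence-based tests have chi-square
limits, the variance-covariance matrix is a fixed multiple of that of the maximum
likelihood estimator, and gross outliers have no influence. This paper determines
when such a scale exists, for steep exponential families of any dimension and
general reference measures. Under mild conditions the three properties, required
on an interval of values of the tuning parameter, are proven to be equivalent.
They hold if and only if the renormalized saddlepoint approximation of the family
is exact and the reference measure is the Jeffreys measure of the mean space. For
a scalar response this leaves the normal, gamma and inverse Gaussian families,
with the scales $y$, $\log y$ and $y^{-1/2}$. The complex Wishart model of
polarimetric radar data is a multivariate example. In these four families the
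distinguished scale minimizes, among all scales, the largest loss of efficiency
over regression designs. For gamma, exponential and Rayleigh regression, the
logarithm is the only scale which does so.
\end{abstract}

\section{Introduction}

The minimum density power divergence (DPD) estimators of \citet{basu1998},
adapted to regression by \citet{ghosh2013}, offer robustness without any
smoothing of the data. Two convenient features of the likelihood are lost. First,
Wilks' theorem fails: the analogue of the likelihood ratio statistic converges to
a weighted sum of chi-square variables, with weights that depend on the design
and on the unknown parameters \citep{heritier1994,dawid2016}. Second, the
procedure changes when the response is transformed or, what is the same, when the
densities are taken with respect to another measure. \citet{eguchi2024} singles
out the choice of this measure as a subject for further research.

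\citet{martin2026} found that in one model the second difficulty can be used to
remove the first. She compared the powers $T^{c}$ of an exponential response
$T$, among them the Rayleigh magnitude $T^{1/2}$ of Synthetic Aperture Radar
(SAR) images, with $\log T$ as the member $c=0$. Only for the logarithm is the
divergence-based statistic chi-square in every design, the variance-covariance
matrix proportional to that of the maximum likelihood estimator (MLE), and the
influence function redescending. These facts come from explicit gamma integrals,
and they raise three questions. Is it a coincidence that the three properties
appear together? Which other models have such a scale? And can some
transformation which is not a power improve on the logarithm?

Earlier work concerns the absence of a centring term in the estimating equation,
on which the redescending shape depends. Losses which are functions of the
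deviance need no such term in the normal family, in the gamma family
\citep{bianco2005,kobayashi2020} and in the inverse Gaussian family
\citep{kobayashi2024}. These are sufficient conditions, for a prescribed form of
the loss. The same three families occur in a different subject. They are the only
ones on the line for which the renormalized saddlepoint approximation to the
density of the sample mean is exact \citep{daniels1980,blaesild1985}, a property
tied to the reproductive exponential families of \citet{bn1983}. As far as we
know, no connection has been established between this property and the null
distribution of robust tests, and no scale has been proven optimal among all
transformations of the response.

This paper answers the three questions. The main result
(Theorem~\ref{thm-main}) states that each of the three properties implies the
other two, and that they hold precisely when the saddlepoint approximation is
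exact and the reference measure is the Jeffreys measure. Sufficiency is
elementary. The substance of the theorem is that the chi-square limit, a first
order property of a test, forces an exact formula for the law of the sample mean
at every sample size. As a consequence, no admissible reference measure
restores Wilks' theorem in Poisson, logistic, multinomial or beta regression
(Corollary~\ref{cor-list}), while there is one which does so for inverse Gaussian
and for Wishart responses. The second result (Theorem~\ref{thm-minimax}) states
that in the normal, gamma, inverse Gaussian and Wishart families this measure is
minimax for the loss of efficiency. In the model of \citet{martin2026} every
other scale is strictly worse than the logarithm in some design.

Section~\ref{sec-model} describes the model and the scales, and
Section~\ref{sec-dpd} the estimators, the tests and the three properties. The
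characterization is stated in Section~\ref{sec-main} and the minimax theorem in
Section~\ref{sec-eff}. Section~\ref{sec-sar} treats the polarimetric SAR model and
Section~\ref{sec-end} contains some final remarks. The proofs are collected in the
Appendix.

\section{The model and the scales of the response}\label{sec-model}

\subsection{Exponential family regression}

Let $\nu$ be a measure on $\R^{d}$ which is not concentrated on a hyperplane, let
$\kappa(\theta)=\log\int e^{\theta^{\top}y}\nu(dy)$, and assume that the interior
$\Theta$ of the set where $\kappa$ is finite is not empty. The response $Y$ has
distribution
\[
P_{\theta}(dy)=e^{\theta^{\top}y-\kappa(\theta)}\nu(dy),\qquad\theta\in\Theta,
\]
with mean $\mu=\mu(\theta)=\nabla\kappa(\theta)$ and variance-covariance matrix
$V_{\theta}=\nabla^{2}\kappa(\theta)$. The mean space is $\Omega=\mu(\Theta)$, and
the variance function is defined by $V(\mu(\theta))=V_{\theta}$. The family is
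assumed to be steep, that is, $\Omega$ is the interior of the convex hull of the
support of $\nu$ \citep{bn1978}. Half the unit deviance is
\[
D_{\theta}(y)=\kappa^{*}(y)-\theta^{\top}y+\kappa(\theta),\qquad
\kappa^{*}(y)=\sup_{\theta\in\Theta}\{\theta^{\top}y-\kappa(\theta)\}.
\]

A \emph{design} consists of $n$ independent observations divided into a fixed
number of populations, with limiting proportions $\pi_{j}>0$ and parameters
$\theta_{j}=o_{j}+X_{j}\beta$, $\beta\in\R^{p}$. The offsets $o_{j}$ and the
$d\times p$ matrices $X_{j}$ are known, and $\sum_{j}X_{j}^{\top}X_{j}$ is
nonsingular. For another smooth link function, $X_{j}$ is replaced in the limits
below by the Jacobian of $\theta_{j}$ with respect to $\beta$.

\subsection{Scales}

A \emph{scale} is a measure $m(dy)=e^{b(y)}\nu(dy)$, with $b$ a real Borel
function. The density of the response on this scale is
\[
f_{\theta}(y)=\frac{dP_{\theta}}{dm}(y)=\exp\{\theta^{\top}y-\kappa(\theta)-b(y)\}.
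\]
For a continuous response, working with the Lebesgue density of $Z=h(Y)$ amounts
to taking $m(dy)=|\det h'(y)|\,dy$. For a discrete one, $m$ assigns arbitrary
positive weights to the points of the support. Proportional measures give the
same estimator and are regarded as the same scale. Two conditions are used.

\begin{itemize}
\item (C1) There is a Borel set $\Y$, whose complement is $\nu$-null, such that
the restriction of each $f_{\theta}$ to $\Y$ is continuous and bounded.
\item (C2) If $d\geq2$, then $\E_{\theta}|\log f_{\theta}(Y)|<\infty$ for every
$\theta$. If $d=1$, then on some open subinterval of $\Omega$ the measure $\nu$ has
a $C^{\infty}$ Lebesgue density, which may be zero.
\end{itemize}

The boundedness in (C1) is what makes the influence function bounded. For $d=1$,
(C2) covers lattice families and families with a piecewise smooth density. The
power scales of \citet{martin2026} with bounded influence, $c\leq1$, satisfy both
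conditions.

\subsection{The Jeffreys measure and the saddlepoint approximation}

The \emph{Jeffreys measure} is $m_{J}(dy)=\{\det V(y)\}^{-1/2}dy$ on $\Omega$. For
$d=1$ it corresponds to the variance stabilizing transformation. The renormalized
saddlepoint approximation is said to be \emph{exact} if there are constants
$k_{n}$ such that, for every $n\geq1$ and every $\theta$, the mean
$\overline{Y}_{n}$ of a sample from $P_{\theta}$ has distribution
\begin{equation}\label{eq-exact}
k_{n}\,e^{-nD_{\theta}(y)}\,m_{J}(dy).
\end{equation}

\section{Minimum density power divergence estimators and tests}\label{sec-dpd}

\subsection{Definition and asymptotic distribution}

For a tuning parameter $\lambda>0$, and with $s=Y-\mu(\theta)$, let
\begin{gather*}
C_{\lambda}(\theta)=\E_{\theta}[f_{\theta}^{\lambda}]=\int f_{\theta}^{1+\lambda}dm,\qquad
\xi_{\lambda}(\theta)=\E_{\theta}[s f_{\theta}^{\lambda}],\\
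J_{\lambda}(\theta)=\E_{\theta}[ss^{\top}f_{\theta}^{\lambda}],\qquad
K_{\lambda}(\theta)=\Var_{\theta}[s f_{\theta}^{\lambda}]
=J_{2\lambda}(\theta)-\xi_{\lambda}(\theta)\xi_{\lambda}^{\top}(\theta).
\end{gather*}
If $\theta_{i}$ denotes the parameter of the $i$-th observation, the DPD criterion
is
\[
H_{\lambda}(\beta)=\sum_{i=1}^{n}\left\{\frac{C_{\lambda}(\theta_{i})}{1+\lambda}
-\frac{f_{\theta_{i}}^{\lambda}(Y_{i})}{\lambda}\right\}.
\]
The estimator $\widehat{\beta}_{\lambda}$ is a consistent sequence of stationary
points of $H_{\lambda}$. For a null hypothesis $R\beta=0$, where $R$ has full row
rank $r$, let $\widetilde{\beta}_{\lambda}$ be the restricted estimator and
$S_{n,\lambda}=2\{H_{\lambda}(\widetilde{\beta}_{\lambda})-H_{\lambda}(\widehat{\beta}_{\lambda})\}$.

Let $\mathbf{J}=\sum_{j}\pi_{j}X_{j}^{\top}J_{\lambda}(\theta_{j})X_{j}$, and
define $\mathbf{K}$ and $\mathbf{V}$ in the same way from $K_{\lambda}$ and
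$V_{\theta}$. Under (C1) all the derivatives of the terms of $H_{\lambda}$ are
bounded in the observations, locally uniformly in $\beta$ (see (P1) in the
Appendix), and the standard theory of M-estimators applies
\citep{heritier1994,ghosh2013,dawid2016}. It gives
\[
\sqrt{n}(\widehat{\beta}_{\lambda}-\beta)\overset{\mathcal L}{\longrightarrow}
\mathcal{N}(0,\mathbf{J}^{-1}\mathbf{K}\mathbf{J}^{-1}),
\]
the corresponding matrix for the MLE being $\mathbf{V}^{-1}$. Under the null
hypothesis, $S_{n,\lambda}$ converges in distribution to
$\sum_{l=1}^{r}\gamma_{l}Z_{l}^{2}$, where the $Z_{l}$ are independent standard
normal variables and the $\gamma_{l}$ are the eigenvalues of
$(R\mathbf{J}^{-1}R^{\top})^{-1}R\mathbf{J}^{-1}\mathbf{K}\mathbf{J}^{-1}R^{\top}$.

\subsection{Three properties of a scale}

For a given $\lambda$, the features of the logarithmic scale in exponential
regression can be formulated for any family and any scale.

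\begin{itemize}
\item (W) For every design, null hypothesis and true parameter satisfying it, the
limit of $S_{n,\lambda}$ is a multiple of a $\chi_{r}^{2}$ variable.
\item (E) There is a constant $\omega$ such that
$\mathbf{J}^{-1}\mathbf{K}\mathbf{J}^{-1}=\omega\mathbf{V}^{-1}$ for every design
and every true parameter.
\item (R) $\xi_{\lambda}(\theta)=0$ for every $\theta$.
\end{itemize}

The influence of an observation $y$ is a linear function of
$(y-\mu)f_{\theta}^{\lambda}(y)-\xi_{\lambda}(\theta)$, and the first term tends to
zero with $f_{\theta}(y)$. Thus (R) is the redescending property. It also says that
$C_{\lambda}$ is constant, so that $\widehat{\beta}_{\lambda}$ is the maximum
$L_{q}$-likelihood estimator of \citet{ferrari2010} with $q=1-\lambda$.

\begin{proposition}\label{prp-design}
Assume (C1). Property (W) holds if and only if
$K_{\lambda}(\theta)=w(\lambda)J_{\lambda}(\theta)$ for all $\theta$, with a scalar
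$w(\lambda)$. Property (E) holds if and only if $J_{\lambda}(\theta)$ and
$K_{\lambda}(\theta)$ are both constant multiples of $V_{\theta}$.
\end{proposition}

\section{Characterization of the scales with chi-square tests}\label{sec-main}

\begin{theorem}\label{thm-main}
Consider a steep exponential family on $\R^{d}$ and a scale $m$ for which (C1) and
(C2) hold. Let $\Lambda\subset(0,\infty)$ have a limit point in $(0,\infty)$. The
following statements are equivalent.
\begin{enumerate}
\item (W) holds for every $\lambda\in\Lambda$.
\item (E) holds for every $\lambda\in\Lambda$.
\item (R) holds for every $\lambda\in\Lambda$.
\item The distribution of $f_{\theta}(Y)$ under $P_{\theta}$ does not depend on
$\theta$.
\item The renormalized saddlepoint approximation is exact and $m$ is a multiple
of $m_{J}$.
\end{enumerate}
In that case $m$ can be normalized so that $f_{\theta}=e^{-D_{\theta}}$, the
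function $j(\lambda)=\E_{\theta}[e^{-\lambda D_{\theta}(Y)}]/(1+\lambda)$ does not
depend on $\theta$, and for every $\lambda>0$ and every design
\begin{equation}\label{eq-constants}
\mathbf{J}^{-1}\mathbf{K}\mathbf{J}^{-1}=\omega(\lambda)\mathbf{V}^{-1},\qquad
\omega(\lambda)=\frac{j(2\lambda)}{j^{2}(\lambda)},\qquad
\frac{j(\lambda)}{j(2\lambda)}S_{n,\lambda}
\overset{\mathcal L}{\longrightarrow}\chi_{r}^{2},
\end{equation}
the last limit being under the null hypothesis. Condition (C2) is needed only to
deduce c), d) and e) from a) or b).
\end{theorem}

The proof that a) is sufficient depends on the dimension. For $d\geq2$ the
identity $K_{\lambda}=w(\lambda)J_{\lambda}$ is an overdetermined differential
system in $\theta$, and its compatibility condition forces $\xi_{\lambda}=0$ for
small $\lambda$. For $d=1$ there is no compatibility condition. The identity is
then continued analytically to large $\lambda$, where it determines both the scale
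and the variance function.

\begin{corollary}\label{cor-list}
Under the conditions of Theorem~\ref{thm-main}, if $d=1$, statement a) holds if and
only if, up to an affine change of the response, the family and the scale are one
of those in Table~\ref{tbl-three}. In any dimension, a) fails on every scale if
$\nu$ is not absolutely continuous.
\end{corollary}

\begin{table}[ht]
\centering
\caption{The scalar families with chi-square DPD tests, with $t=1+\lambda$.}
\label{tbl-three}
\medskip
\begin{tabular}{lcccc}
\toprule
Family & $V(\mu)$ & Scale & $D_{\theta}(y)$ & $j(\lambda)$\\
\midrule
Normal & $\phi$ & $y$ & $\dfrac{(y-\mu)^{2}}{2\phi}$ & $t^{-3/2}$\\[10pt]
Gamma & $\mu^{2}/\alpha$ & $\log y$ &
$\alpha\Big(\dfrac{y}{\mu}-\log\dfrac{y}{\mu}-1\Big)$ &
$\dfrac{e^{\alpha\lambda}\Gamma(\alpha t)}{\alpha^{\alpha\lambda}\,t^{\alpha t+1}\Gamma(\alpha)}$\\[10pt]
Inverse Gaussian & $\phi\mu^{3}$ & $y^{-1/2}$ &
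$\dfrac{(y-\mu)^{2}}{2\phi\mu^{2}y}$ & $t^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

This excludes the Poisson, binomial, negative binomial, multinomial and compound
Poisson families. It also excludes the full families whose sufficient statistic
lies on a curve, such as the beta family or the normal family with both parameters
free. On the other hand, the inverse Gaussian family is not a location family on
its distinguished scale. Hence the location structure of $\log T$ is not the
general reason for the phenomenon.

\begin{remark}
In c) the set $\Lambda$ cannot be reduced to one point. For
$\nu(dy)=dy/\{2\cosh(\pi y/2)\}$, $\kappa(\theta)=-\log\cos\theta$, the scale with
$e^{-b(y)}=y/\sinh(\pi y/2)$ satisfies (C1), (C2) and
\[
C_{1}(\theta)=\cos^{2}\theta\int\frac{y\,e^{2\theta y}}{\sinh(\pi y)}\,dy=\frac12 .
\]
Thus (R) holds for $\lambda=1$ in a family which is not in Table~\ref{tbl-three}.
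\end{remark}

\section{Comparison of efficiency}\label{sec-eff}

Property (E) says that the loss of efficiency is constant, which leaves open
whether another scale has a smaller one. For a scale $m$ satisfying (C1), let
$\overline{\omega}(m,\lambda)\in[1,\infty]$ be the infimum of the numbers $a$ such
that $a\mathbf{V}^{-1}-\mathbf{J}^{-1}\mathbf{K}\mathbf{J}^{-1}$ is positive
semidefinite for every design and every true parameter. It is the worst ratio
between the asymptotic variances of $\widehat{\beta}_{\lambda}$ and of the MLE for
a linear combination of the coefficients.

\begin{theorem}\label{thm-minimax}
Fix $\lambda>0$, and consider a normal family on $\R^{d}$ with known
variance-covariance matrix, or a gamma, inverse Gaussian or complex Wishart family
with known shape parameter. Every scale $m$ which satisfies (C1) has
\[
\overline{\omega}(m,\lambda)\geq\overline{\omega}(m_{J},\lambda)=\omega(\lambda).
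\]
For the gamma and the univariate normal families, equality holds only if $m$ is a
multiple of $m_{J}$.
\end{theorem}

Only one value of $\lambda$ is involved, so the competing scale may be chosen as a
function of $\lambda$. The proof also shows that $\overline{\omega}(m,\lambda)$ is
infinite unless the eigenvalues of $V_{\theta}^{-1}J_{\lambda}(\theta)$ stay between
two positive constants. For the power $T^{c}$ of an exponential response this ratio
is proportional to $\mu^{-c\lambda}$, and therefore
$\overline{\omega}=\infty$ whenever $c\neq0$.

\section{Application to polarimetric SAR models}\label{sec-sar}

In multilook polarimetric SAR a pixel is a $q\times q$ Hermitian positive definite
matrix $Y$. Its usual model is the complex Wishart distribution with mean $\Sigma$
and a known number $L>q-1$ of looks \citep{conradsen2003}. This is an exponential
family with $d=q^{2}$, whose Lebesgue density is
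$k(L)(\det y)^{-q}e^{-D_{\Sigma}(y)}$, where
\[
D_{\Sigma}(y)=L\{\tr(\Sigma^{-1}y)-\log\det(\Sigma^{-1}y)-q\},\qquad
k(L)=\frac{(L/e)^{qL}}{\pi^{q(q-1)/2}\prod_{i=0}^{q-1}\Gamma(L-i)}.
\]
Here $m_{J}(dy)$ is proportional to $(\det y)^{-q}dy$, and $\overline{Y}_{n}$ is
Wishart with $nL$ looks, so (\ref{eq-exact}) holds. Theorem~\ref{thm-main} applies
with
\[
j(\lambda)=\frac{k(L)}{(1+\lambda)\,k((1+\lambda)L)}.
\]
For one region the estimator solves
$\Sigma=\sum_{i}\varpi_{i}Y_{i}/\sum_{i}\varpi_{i}$, with
$\varpi_{i}=e^{-\lambda D_{\Sigma}(Y_{i})}$. To compare $I$ regions of independent
pixels, let $\widehat{\varpi}_{i}$ be the weights of the separate fits and
$\widetilde{\varpi}_{i}$ those of the pooled fit. If the regions have the same mean,
\[
\frac{2\,j(\lambda)}{\lambda\,j(2\lambda)}\sum_{i=1}^{n}
(\widehat{\varpi}_{i}-\widetilde{\varpi}_{i})
\overset{\mathcal L}{\longrightarrow}\chi^{2}_{(I-1)q^{2}} .
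\]
This is a robust counterpart of the likelihood ratio test of
\citet{conradsen2003}. For $q=L=1$ it is the divergence-based test of
\citet{martin2026}.

\section{Concluding remarks}\label{sec-end}

The advantages of the logarithm in robust Rayleigh regression are different forms
of one fact, the exactness of the saddlepoint approximation for the gamma family.
When a family has this property, the DPD can be computed with the Jeffreys measure.
The estimator then maximizes $\sum_{i}e^{-\lambda D_{\theta_{i}}(Y_{i})}$, it does
not depend on how the response was recorded, and its tests are calibrated by a
known constant. When the family does not have it, no scale satisfying (C1) and
(C2) gives chi-square tests on an interval of tuning parameters.

Three questions are not settled here. Theorem~\ref{thm-main} does not cover (W) at
a single value of $\lambda$. For $d\geq2$ it gives a criterion, and not a list of
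families. Finally, uniqueness in Theorem~\ref{thm-minimax} is not claimed for the
inverse Gaussian or for the multivariate families.

\section*{Appendix: Proofs}

\textbf{Notation.} Throughout, $t=1+\lambda$, and the argument $\theta$ is often
omitted. The set $\Y$ is taken inside the support of $\nu$, so that the supremum of
$f_{\theta}$ on $\Y$ is its essential supremum. Inequalities between symmetric
matrices refer to the positive semidefinite order.

\textbf{(P1) Domination and analyticity.} A neighbourhood of a compact set
$\mathcal{K}\subset\Theta$ lies in the convex hull of finitely many points
$\theta_{1},\ldots,\theta_{N}\in\Theta$. Hence there are $A,\delta>0$ such that
\[
f_{\theta}(y)\leq Ae^{-\delta|y|}\sum_{l=1}^{N}f_{\theta_{l}}(y),\qquad
\theta\in\mathcal{K}.
\]
Under (C1) it follows that $|y|^{k}f_{\theta}^{\lambda}(y)$ is bounded on
$\mathcal{K}\times\Y$ for every $k$, and that the integrals below can be
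differentiated in $\theta$. As functions of $\lambda$, the elements of
$C_{\lambda}$, $\xi_{\lambda}$ and $J_{\lambda}$ are Laplace transforms of finite
signed measures on a half-line. They are therefore analytic on $(0,\infty)$, and
they tend to $1$, $0$ and $V_{\theta}$ as $\lambda\to0^{+}$.

\textbf{(P2) Two identities.} Since $\nabla f_{\theta}=sf_{\theta}$ and
$\nabla s=-V_{\theta}$,
\[
\nabla C_{\lambda}=t\,\xi_{\lambda},\qquad
tJ_{\lambda}=\nabla\xi_{\lambda}+C_{\lambda}V_{\theta}.
\]
In particular, $\nabla\xi_{\lambda}$ is a Hessian matrix.

\textbf{(P3) A lower bound for the deviance.} For $\theta\in\mathcal{K}$ and $h$ in
a fixed small ball,
$D_{\theta}(y)\geq h^{\top}y-\kappa(\theta+h)+\kappa(\theta)\geq h^{\top}(y-\mu)-A'|h|^{2}$,
with a constant $A'$. Optimizing in $h$, there is $\delta'>0$ such that
\[
D_{\theta}(y)\geq\delta'\min\{|y-\mu|,|y-\mu|^{2}\},\qquad
\theta\in\mathcal{K},\ y\in\R^{d}.
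\]

\emph{Proof of Proposition~\ref{prp-design}.} If $K_{\lambda}=wJ_{\lambda}$, then
$\mathbf{K}=w\mathbf{J}$ and every $\gamma_{l}$ equals $w$. Conversely, if
$\sum_{l}\gamma_{l}Z_{l}^{2}$ is distributed as $w\chi_{r}^{2}$, the first two
moments give $\sum_{l}(\gamma_{l}-w)^{2}=0$. Take two populations with free
parameters and the simple null hypothesis which fixes them at $\theta_{1}$ and
$\theta_{2}$. The $\gamma_{l}$ are then the eigenvalues of
$J_{\lambda}^{-1}K_{\lambda}$ at these two arbitrary points, which proves the first
statement.

The condition in the second statement is clearly sufficient. Assume (E) and let
$A_{\theta}=V_{\theta}^{-1/2}J_{\lambda}V_{\theta}^{-1/2}$. One population with a
free parameter gives
$V_{\theta}^{-1/2}K_{\lambda}V_{\theta}^{-1/2}=\omega A_{\theta}^{2}$. Now take two
populations and a scalar $\beta$. Let $z$ be formed by the two vectors
$\pi_{j}^{1/2}V_{\theta_{j}}^{1/2}X_{j}$, and let $A$ be block diagonal with blocks
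$A_{\theta_{1}}$ and $A_{\theta_{2}}$. Then (E) reads
$(z^{\top}A^{2}z)(z^{\top}z)=(z^{\top}Az)^{2}$. By the equality case of the
Cauchy--Schwarz inequality every $z\neq0$ is an eigenvector of $A$, so $A$ is a
multiple of the identity. $\square$

\begin{lemma}\label{lem-touch}
Assume (C1) and that $\sup_{\Y}f_{\theta}=1$ for every $\theta$.
\begin{enumerate}
\item The support of $\nu$ contains $\Omega$, and $f_{\theta}\leq e^{-D_{\theta}}$
on $\Y$, with equality on $\Y\cap\Omega$.
\item If, for every integer $n\geq1$, $M_{n}=\int f_{\theta}^{n}dm$ does not depend
on $\theta$, then $(n/2\pi)^{d/2}M_{n}$ has a limit $k\in(0,\infty)$ and
$m=k\,m_{J}$ on $\Omega$.
\end{enumerate}
Steepness is not needed, and $\Theta$ may be replaced by a nonempty open convex
subset, with $\Omega$ and $\kappa^{*}$ defined accordingly.
\end{lemma}

\emph{Proof.} a) The inequalities $f_{\theta}\leq1$ mean that $b\geq\kappa^{*}$ on
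$\Y$, and $f_{\theta}=e^{-D_{\theta}}e^{\kappa^{*}-b}$. Given $\theta$, choose
$y_{l}\in\Y$ with $f_{\theta}(y_{l})\to1$. Then $D_{\theta}(y_{l})\to0$, so
$y_{l}\to\mu(\theta)$ by (P3), and $\mu(\theta)$ belongs to the support. If
$\mu(\theta)\in\Y$, continuity gives $f_{\theta}(\mu(\theta))=1$, that is,
$b=\kappa^{*}$ at that point.

b) Let $\varphi\geq0$ be continuous with compact support in $\Omega$, and
\[
\Phi_{n}(y)=\Big(\frac{n}{2\pi}\Big)^{d/2}
\int\varphi(\mu)f_{\theta(\mu)}^{n}(y)\,m_{J}(d\mu).
\]
For $y\in\Y\cap\Omega$, the function $\mu\mapsto D_{\theta(\mu)}(y)$ has its minimum,
zero, at $\mu=y$, with Hessian $V(y)^{-1}$. Laplace's method, with a) and (P3),
gives $\Phi_{n}(y)\to\varphi(y)$. For $y\in\Y\setminus\Omega$ the same bounds give
$\Phi_{n}(y)\to0$. Since $f_{\theta}^{n}\leq f_{\theta}e^{-(n-1)D_{\theta}}$, by
(P1) and (P3) the $\Phi_{n}$ are dominated by a multiple of the $m$-integrable
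function $\sum_{l}f_{\theta_{l}}$. Hence, by Fubini's theorem,
\[
\Big(\frac{n}{2\pi}\Big)^{d/2}M_{n}\int\varphi\,dm_{J}=\int\Phi_{n}\,dm
\longrightarrow\int\varphi\,dm<\infty .
\]
By a) the limit is positive if $\varphi$ is not identically zero. Both statements
follow. $\square$

\begin{lemma}\label{lem-multi}
Let $d\geq2$ and assume (C1) and (C2). If $K_{\lambda}=w(\lambda)J_{\lambda}$ for all
$\theta$ and all $\lambda>0$, then $\xi_{\lambda}=0$ for all $\theta$ and all
$\lambda>0$.
\end{lemma}

\emph{Proof.} For a symmetric matrix function $B$ of $\theta$, let
$(\mathcal{D}B)_{kij}=\partial_{k}B_{ij}-\partial_{i}B_{kj}$. This operator
annihilates Hessian matrices. Write $V=V_{\theta}$, $\xi=\xi_{\lambda}$ and
$G=\nabla\xi_{\lambda}$. By (P2) and the symmetry of $G$,
\[
(\mathcal{D}J_{\lambda})_{kij}=\xi_{k}V_{ij}-\xi_{i}V_{kj},\qquad
(\mathcal{D}[\xi\xi^{\top}])_{kij}=\xi_{i}G_{kj}-\xi_{k}G_{ij}.
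\]
Apply $\mathcal{D}$ to $J_{2\lambda}=w(\lambda)J_{\lambda}+\xi\xi^{\top}$, multiply
by $(V^{-1})_{ij}$ and sum over $i$ and $j$. The result is
\begin{equation}\label{eq-double}
\xi_{2\lambda}=w(\lambda)\xi_{\lambda}
+\frac{GV^{-1}-\tr(GV^{-1})I_{d}}{d-1}\,\xi_{\lambda}.
\end{equation}
Fix $\theta$. As $\lambda\to0^{+}$, both $J_{\lambda}$ and $K_{\lambda}$ tend to $V$,
so $w(\lambda)\to1$ and $G=tJ_{\lambda}-C_{\lambda}V\to0$. By (\ref{eq-double}),
$|\xi_{2\lambda}|\leq\frac32|\xi_{\lambda}|$ for all small $\lambda$.

On the other hand, (C2) says that $b(Y)$ is integrable under every member of the
family, and then $\E_{\theta}[|s|\,|\log f_{\theta}|]<\infty$ by (P1). Since
$|f^{\lambda}-1|\leq\lambda|\log f|\max\{1,f^{\lambda}\}$, it follows that
$\xi_{\lambda}=\E_{\theta}[s(f_{\theta}^{\lambda}-1)]=O(\lambda)$. Therefore, for
small $\lambda$ and $l\to\infty$,
\[
|\xi_{\lambda}|\leq(3/2)^{l}\,|\xi_{2^{-l}\lambda}|=O((3/4)^{l}).
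\]
Thus $\xi_{\lambda}(\theta)=0$ for small $\lambda$, and by analyticity for all
$\lambda$. $\square$

The next proof expands a Laplace integral in the variance stabilizing coordinate.
This device is used by \citet{bartlett2013} for a different integral, and the first
case of Step 4 recovers the classification of \citet{blaesild1985}. The additional
difficulty here is that neither the scale nor the density is known in advance.

\begin{lemma}\label{lem-one}
Let $d=1$ and assume (C1) and (C2). If $K_{\lambda}=w(\lambda)J_{\lambda}$ for all
$\theta$ and all $\lambda>0$, then the family is an affine image of a normal, gamma
or inverse Gaussian family, and $m$ is a multiple of $m_{J}$.
\end{lemma}

\emph{Proof. Step 1: the scale.} Let $F(\theta)=\sup_{\Y}f_{\theta}$. Let $X$ and
$X'$ be independent copies of $sf_{\theta}^{\lambda}$, which has the sign of $s$. Then
\[
J_{2\lambda}\geq K_{\lambda}=\tfrac12\E[(X-X')^{2}]\geq\E[X^{2};XX'<0]
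\geq\min\{P_{\theta}(s>0),P_{\theta}(s<0)\}\,J_{2\lambda}.
\]
If $\mu(\theta)$ is not an atom of $\nu$, the finite measure $s^{2}P_{\theta}$ is
equivalent to $\nu$. Hence $J_{\lambda}^{1/\lambda}\to F(\theta)$ and
$K_{\lambda}^{1/\lambda}\to F^{2}(\theta)$ as $\lambda\to\infty$, so that
$F(\theta)=\lim w(\lambda)^{1/\lambda}$ outside a countable set. The function
$\log F+\kappa$ is finite and convex, so $F$ is continuous, and hence constant.
Multiplying $m$ by a constant, we may take $F=1$.

By Lemma~\ref{lem-touch}, $m=e^{\kappa^{*}}\nu$ on $\Omega$, and the density in (C2)
is not identically zero. There is therefore an open interval $U\subset\Omega$ on
which
\[
m(dy)=a(y)V(y)^{-1/2}dy,
\]
with $a$ positive and of class $C^{\infty}$.

\emph{Step 2: expansion for large $\lambda$.} Use $\mu\in U$ as the parameter,
denote derivatives in $\mu$ by primes, and note that $d/d\theta=V\,d/d\mu$. Split
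$C_{\lambda}=\int f_{\theta}^{t}dm$ with a smooth cutoff which is supported in $U$
and equal to one near $\mu$. By Lemma~\ref{lem-touch}, (P1) and (P3), the outer part
and its derivatives are exponentially small in $t$. The inner part is a Laplace
integral whose amplitude and nondegenerate phase are smooth in $(y,\mu)$. Hence
\begin{equation}\label{eq-C}
C_{\lambda}=(2\pi/t)^{1/2}\{a+a_{1}t^{-1}+a_{2}t^{-2}+O(t^{-3})\},
\end{equation}
with smooth coefficients, and the expansion can be differentiated term by term in
$\mu$.

To compute the coefficients, change the variable of integration by
$dx=V(y)^{-1/2}dy$, and let
\[
\sigma=\frac{V'}{6\sqrt{V}}=\frac{(\sqrt{V})'}{3},\qquad
\tau=\frac{d\sigma}{dx}-\sigma^{2}
=\frac{1}{18}\Big(3V''-\frac{2V'^{2}}{V}\Big)=\frac12V^{2/3}(V^{1/3})''.
\]
Since $\partial_{y}^{2}D_{\theta}=1/V(y)$, the phase satisfies
$\partial_{x}^{2}D_{\theta}=1+3\sigma\,\partial_{x}D_{\theta}$. Its derivatives
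$d_{l}$ in $x$ at $y=\mu$ are thus $d_{1}=0$, $d_{2}=1$, $d_{3}=3\sigma$ and
$d_{4}=15\sigma^{2}+6\tau$. The first correction of Laplace's method is
\begin{equation}\label{eq-a1}
a_{1}=\frac{\partial_{x}^{2}a-d_{3}\,\partial_{x}a}{2}
+\Big(\frac{5d_{3}^{2}}{24}-\frac{d_{4}}{8}\Big)a=\frac12Va''-\frac34\tau a .
\end{equation}
If $a$ and $\tau$ are constant, two more differentiations give
$d_{5}=90\sigma^{3}+63\tau\sigma$ and
$d_{6}=630\sigma^{4}+645\tau\sigma^{2}+96\tau^{2}$, and the second correction is
\begin{equation}\label{eq-a2}
\frac{a_{2}}{a}=-\frac{d_{6}}{48}+\frac{7d_{3}d_{5}}{48}+\frac{35d_{4}^{2}}{384}
-\frac{35d_{3}^{2}d_{4}}{64}+\frac{385d_{3}^{4}}{1152}
=\tau\sigma^{2}+\frac{41}{32}\tau^{2}.
\end{equation}

\emph{Step 3: four constant functions.} By (P2) and (\ref{eq-C}),
\begin{align*}
\xi_{\lambda}&=(2\pi)^{1/2}t^{-3/2}\,V\{a'+a_{1}'t^{-1}+O(t^{-2})\},\\
J_{\lambda}&=(2\pi)^{1/2}t^{-3/2}\,Va\{1+u_{1}t^{-1}+u_{2}t^{-2}+O(t^{-3})\},
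\end{align*}
where $au_{1}=a_{1}+(Va')'$ and $au_{2}=a_{2}+(Va_{1}')'$. Doubling $\lambda$
replaces $t$ by $2t-1$. Therefore $w(\lambda)=(J_{2\lambda}-\xi_{\lambda}^{2})/J_{\lambda}$
has the expansion
\begin{align*}
w(\lambda)={}&\Big(\frac{t}{2t-1}\Big)^{3/2}
\Big\{1-\frac{u_{1}}{2t}+\frac{u_{1}+2u_{1}^{2}-3u_{2}}{4t^{2}}\Big\}\\
&-\frac{(2\pi)^{1/2}}{t^{3/2}}\,\frac{V}{a}
\Big\{a'^{2}+\frac{2a'a_{1}'-u_{1}a'^{2}}{t}\Big\}+O(t^{-3}).
\end{align*}
The left-hand side does not depend on $\mu$. The orders $t^{-1}$, $t^{-3/2}$,
$t^{-2}$ and $t^{-5/2}$ show in turn that
\begin{equation}\label{eq-four}
u_{1},\qquad k=Va'^{2}/a,\qquad u_{2},\qquad Va'a_{1}'/a
\end{equation}
are constant on $U$.

\emph{Step 4: the variance function.} By the analyticity of $\kappa$, the family is
determined by the restriction of $V$ to $U$.

\emph{Case $k=0$.} Then $a$ is constant, and by (\ref{eq-a1}) so is
$\tau=-4u_{1}/3$. Hence $u_{2}=a_{2}/a$, and $\tau\sigma^{2}$ is constant by
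(\ref{eq-a2}). If $\tau=0$, then $V^{1/3}$ is affine. Otherwise $\sigma$ is constant
and $V^{1/2}$ is affine. These are the variance functions of the three families. Each
of them is carried by $\Omega$ and satisfies (\ref{eq-exact}), which for $n=1$ says
that $m=e^{\kappa^{*}}\nu$ is a multiple of $m_{J}$.

\emph{Case $k>0$.} We show that this is impossible. Now $a'$ does not vanish, and
$a_{1}'/a'$ is constant by (\ref{eq-four}). Hence
\[
G=(Va')'/k=(au_{1}-a_{1})/k
\]
is an affine function of $a$, say $G=g_{0}+g_{1}a$. Differentiating $Va'^{2}=ka$
gives
\begin{equation}\label{eq-G}
Va''=k(1-G),\qquad V'a'=k(2G-1).
\end{equation}
It follows that $aV'^{2}/V=k(2G-1)^{2}$ and, differentiating $V'=k(2G-1)/a'$, that
$aV''=k\{2g_{1}a+(2G-1)(G-1)\}$. Substitution in (\ref{eq-a1}) yields
\[
au_{1}=a_{1}+kG=\frac{k}{24}\{(G+1)(2G+11)-6g_{1}a\}.
\]
This is an identity between polynomials in $a$. Its quadratic term gives $g_{1}=0$,
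and its constant term gives $G=-1$ or $G=-11/2$. Put $\delta=-1/G>0$. By
(\ref{eq-G}), $a''/a'=(1-G)a'/a$ and $V'/V=(2G-1)a'/a$. Thus $a^{G}$ is a
nonconstant affine function of $\mu$ and, after an affine change of the response,
\[
U\subset(0,\infty),\qquad a(\mu)\propto\mu^{-\delta},\qquad
V(\mu)\propto\mu^{2+\delta}.
\]
The family with this variance function is generated by a positive stable law of
index $\alpha=\delta/(1+\delta)$ \citep[Chapter 4]{jorgensen1997}. Since $m$ and
$D_{\theta}$ do not depend on the choice of the generating measure, we take $\nu$ to
be this law, for which $\kappa^{*}(y)=c\,y^{-\delta}$ with $c>0$. On $U$, the density
of $\nu=e^{-\kappa^{*}}m$ is then a multiple of
\[
y^{-1-3\delta/2}\exp(-c\,y^{-\delta}).
\]
A positive stable density is analytic on $(0,\infty)$ and is asymptotic to a positive
multiple of $y^{-1-\alpha}$ as $y\to\infty$ \citep[Section XVII.6]{feller1971}. The
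formula therefore holds on all of $(0,\infty)$, and $\alpha=3\delta/2$. This
contradicts $\alpha<\delta$. $\square$

\emph{Proof of Theorem~\ref{thm-main}.} By (P1), c) implies that $\xi_{\lambda}=0$
for every $\lambda>0$. By (P2) this means that the Laplace transform
$C_{\lambda}(\theta)$ of $-\log f_{\theta}(Y)$ does not depend on $\theta$. Hence c)
and d) are equivalent. When they hold, (P2) gives
\[
J_{\lambda}=\frac{C_{\lambda}}{1+\lambda}V_{\theta},\qquad
K_{\lambda}=\frac{C_{2\lambda}}{1+2\lambda}V_{\theta},
\]
which proves b), and also (\ref{eq-constants}) when $f_{\theta}=e^{-D_{\theta}}$. By
Proposition~\ref{prp-design}, b) implies a).

Assume e), with $m=k_{1}m_{J}$. Then $f_{\theta}=e^{-D_{\theta}}$, and
$\E_{\theta}[f_{\theta}^{n-1}]=k_{1}/k_{n}$ by (\ref{eq-exact}). A bounded variable is
determined in distribution by its moments, so d) holds.

Assume a). For a fixed $\theta_{0}$, the function
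$w(\lambda)=\tr K_{\lambda}(\theta_{0})/\tr J_{\lambda}(\theta_{0})$ is analytic on
$(0,\infty)$. The identity $K_{\lambda}=w(\lambda)J_{\lambda}$ therefore extends from
$\Lambda$ to every $\lambda>0$. For $d\geq2$, Lemma~\ref{lem-multi} gives c). For
$d=1$, Lemma~\ref{lem-one} gives e), because the three families satisfy
(\ref{eq-exact}).

It remains to prove that d) implies e). By d) the supremum of $f_{\theta}$ and the
integrals $M_{n}$ do not depend on $\theta$, and $m$ can be normalized so that
Lemma~\ref{lem-touch} applies. For small $h$,
\[
\frac{1}{M_{n}}\int e^{h^{\top}y}f_{\theta}^{n}\,dm
=\frac{e^{n\{\kappa(\theta+h/n)-\kappa(\theta)\}}}{M_{n}}\int f_{\theta+h/n}^{n}\,dm
=\E_{\theta}[e^{h^{\top}\overline{Y}_{n}}].
\]
Hence
\begin{equation}\label{eq-mean}
\overline{Y}_{n}\ \text{ has distribution }\ M_{n}^{-1}f_{\theta}^{n}\,m .
\end{equation}
On $\Omega$ this measure is $(k/M_{n})e^{-nD_{\theta}}m_{J}$. By steepness, e) follows
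once it is shown that $\nu(\partial\Omega)=0$.

Suppose that $\nu(\partial\Omega)>0$. By (\ref{eq-mean}),
$\overline{Y}_{d+1}\in\partial\Omega$ with positive probability. On that event the
$d+1$ observations lie in a supporting hyperplane of $\overline{\Omega}$, and so one
of them is in the affine hull of the others. Conditioning on the others, we obtain a
supporting hyperplane $H$ with $\nu(H)>0$. Since $\overline{Y}_{n}\in H$ if and only
if all the observations are in $H$, (\ref{eq-mean}) gives
\[
\int_{H}\{f_{\theta}/P_{\theta}(H)\}^{n}\,dm=M_{n},\qquad n\geq1 .
\]
The conditional laws $P_{\theta}(\cdot\mid H)$ form an exponential family on the
affine hull of their support, of some dimension $d'<d$. Its natural parameter ranges
over a projection of $\Theta$. Its densities $f_{\theta}/P_{\theta}(H)$ satisfy (C1),
and their essential supremum is $\lim M_{n}^{1/n}=1$. If $d'\geq1$,
Lemma~\ref{lem-touch} shows that $n^{d'/2}M_{n}$ has a positive limit. If $d'=0$, then
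$M_{n}=1$. Both conclusions contradict the boundedness of $n^{d/2}M_{n}$. $\square$

\emph{Proof of Corollary~\ref{cor-list}.} The first statement follows from
Lemma~\ref{lem-one} and Theorem~\ref{thm-main}, and the second from (\ref{eq-exact})
with $n=1$. The values of $j(\lambda)$ are obtained from a gamma integral and, for the
normal and inverse Gaussian families, from the $\chi_{1}^{2}$ distribution of
$2D_{\theta}(Y)$. $\square$

\emph{Proof of Theorem~\ref{thm-minimax}.} The four families satisfy
(\ref{eq-exact}), so $\overline{\omega}(m_{J},\lambda)=\omega(\lambda)$. Assume that
$\overline{\omega}=\overline{\omega}(m,\lambda)$ is finite, and let
$\omega=\omega(\lambda)$ and $\rho=(\overline{\omega}/\omega)^{1/2}$. Write
$f_{\theta}^{\lambda}=g\,e^{-\lambda D_{\theta}}$, where $g>0$ depends only on $y$.

\emph{Step 1: reduction to two Markov operators.} Let $z=V_{\theta}^{-1/2}s$,
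$\psi=ze^{-\lambda D_{\theta}}$ and, for $l=1,2$,
\[
A_{l}(\theta)=\frac{\E_{\theta}[g\,zz^{\top}e^{-l\lambda D_{\theta}}]}{j(l\lambda)},
\qquad Q(\theta)=\frac{\Var_{\theta}[g\psi]}{j(2\lambda)} .
\]
After standardization by $V_{\theta}^{-1/2}$, the matrices $J_{\lambda}$ and
$K_{\lambda}$ of the scale $m$ are $j(\lambda)A_{1}$ and $j(2\lambda)Q$. The vectors $z$
and $\psi$ are centred, with variance-covariance matrices $I_{d}$ and
$j(2\lambda)I_{d}$. Regression of $g\psi$ on each of them, and the design with one
population and a free parameter, give
\begin{equation}\label{eq-Q}
A_{1}^{2}\leq\omega Q,\qquad A_{2}^{2}\leq Q\leq\rho^{2}A_{1}^{2}.
\end{equation}
Next take two populations with proportions $\pi$ and $1-\pi$, a scalar $\beta$ and
$X_{i}=V_{\theta_{i}}^{-1/2}e_{i}$, where $e_{1}$ and $e_{2}$ are unit vectors. With
$q_{i}=e_{i}^{\top}Q(\theta_{i})e_{i}$ and
$\alpha_{i}=e_{i}^{\top}A_{1}(\theta_{i})e_{i}$, the definition of
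$\overline{\omega}$ gives
\begin{equation}\label{eq-two}
\pi q_{1}+(1-\pi)q_{2}\leq\rho^{2}\{\pi\alpha_{1}+(1-\pi)\alpha_{2}\}^{2}.
\end{equation}
Since $q_{i}\geq\alpha_{i}^{2}/\omega$, the choice
$\pi=\alpha_{2}/(\alpha_{1}+\alpha_{2})$ yields
$(\alpha_{1}+\alpha_{2})^{2}\leq4\overline{\omega}\alpha_{1}\alpha_{2}$, and so
$\alpha_{1}\leq4\overline{\omega}\alpha_{2}$. The eigenvalues of $A_{1}(\theta)$ thus
lie between two positive constants.

Define two Markov operators on functions on $\Omega$ by
\[
T_{l}h(\mu)=\frac{\E_{\theta(\mu)}[h(Y)\,|z|^{2}e^{-l\lambda D_{\theta(\mu)}}]}
{d\,j(l\lambda)},\qquad l=1,2,
\]
and let $u=T_{1}g=\tr A_{1}/d$ and $v=T_{2}g=\tr A_{2}/d$. The matrix square root is
monotone, so (\ref{eq-Q}) implies $A_{2}\leq\rho A_{1}$. Hence
\begin{equation}\label{eq-uv}
v\leq\rho u,\qquad 0<\inf u\leq\sup u<\infty .
\end{equation}
Steps 2 and 3 show that (\ref{eq-uv}) is impossible with $\rho<1$.

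\emph{Step 2: the normal, gamma and Wishart families.} Here $T_{1}$ and $T_{2}$
commute. In the first two cases they are convolutions on $\R^{d}$ and on the
multiplicative group $(0,\infty)$. In the Wishart case they are invariant under the
maps $y\mapsto ByB^{*}$. They are then convolutions with probability measures on
$GL_{q}(\mathbb{C})$ which are bi-invariant under the unitary group, and such
measures commute \citep[Chapter IV]{helgason1984}. Therefore
$T_{2}u=T_{1}v\leq\rho T_{1}u$, and by induction $T_{2}^{n}u\leq\rho^{n}T_{1}^{n}u$.
This gives $\inf u\leq\rho^{n}\sup u$ for every $n$, so $\rho\geq1$.

\emph{Step 3: the inverse Gaussian family.} After a change of units, $V(\mu)=\mu^{3}$.
Let $x=1/\mu$, $t_{l}=1+l\lambda$ and $\zeta_{l}(x,y)=(xy-1)\sqrt{t_{l}/y}$. The kernel
of $T_{l}$ is
$x\sqrt{t_{l}/(2\pi y)}\,\zeta_{l}^{2}e^{-\zeta_{l}^{2}/2}\,dy$. With
$\gamma(d\zeta)=(2\pi)^{-1/2}\zeta^{2}e^{-\zeta^{2}/2}d\zeta$, a change of variable
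gives, for every interval $W\subset(0,\infty)$,
\begin{equation}\label{eq-ig}
\int_{W}T_{l}g(1/x)\,\frac{dx}{x}
=\int_{0}^{\infty}g(y)\,\gamma\big(\zeta_{l}(W,y)\big)\,\frac{dy}{y}.
\end{equation}
Take $W=[1,N]$ with $N\geq2$. For $1/N\leq y\leq1$ the interval $\zeta_{1}(W,y)$
contains zero, and so it is contained in $\zeta_{2}(W,y)$. For the other values of $y$
it lies on one side of zero, at some distance $A$.

There is an absolute constant $B$ such that
$\gamma([A,\infty))\leq B\gamma([A,A+\ell])$ whenever $A\geq0$ and
$\ell(1+A)\geq\frac12$. Indeed, for $\ell=1/\{2(1+A)\}$ the ratio is continuous in $A$
and has a finite limit at infinity. For $y>1$ this applies to $\zeta_{1}([1,2],y)$,
whose length is at least one. For $y<1/N$ it applies, by symmetry, to
$\zeta_{1}([N/2,N],y)$, whose length $\ell=N\sqrt{t_{1}y}/2$ satisfies $\ell\geq\frac12$
if $Ny\geq\frac12$, and $A\ell\geq\frac12$ otherwise. By (\ref{eq-ig}) for these two
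intervals, the values $y\notin[1/N,1]$ contribute at most $2B\log2\,\sup u$ to the
integral for $W$ and $l=1$. Consequently
\[
\int_{1}^{N}(u-v)(1/x)\,\frac{dx}{x}\leq2B\log2\,\sup u .
\]
If $\rho<1$, the left-hand side is at least $(1-\rho)\log N\,\inf u$, which is
impossible for large $N$.

\emph{Step 4: uniqueness.} Let the family be gamma or univariate normal, and let
$\rho=1$. By (\ref{eq-Q}), $v^{2}\leq Q\leq u^{2}$, and by Step 2, $\sup v/u=1$. Choose
a sequence of parameters along which $v/u\to1$ and $u$ converges. Multiplying $g$ by a
constant, we may assume that $u$, and hence $Q$, tends to one along it. Let
$\theta_{2}$ run through this sequence in (\ref{eq-two}). Then
$\pi Q+1-\pi\leq(\pi u+1-\pi)^{2}$ at every parameter, and letting $\pi\to0^{+}$ gives
$Q\leq2u-1$. For $h=g-1$, therefore,
\begin{equation}\label{eq-h}
(v-1)^{2}\leq Q-2v+1=\frac{\Var_{\theta}[h\psi]}{j(2\lambda)}\leq2(u-v).
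\end{equation}

Use the coordinate $\log y$ for the gamma family and $y$ for the normal one. Then
$T_{l}$ is the convolution on $\R$ with a continuous probability density $p_{l}$ which
decays at least exponentially. As $p_{1}*g=u$ is bounded and $g>0$, the integrals of
$|h|$ over intervals of length one are uniformly bounded. Let $P$ be the primitive of
$p_{1}-p_{2}$ which vanishes at $\pm\infty$. It also decays exponentially, so $F=P*h$
is bounded and locally absolutely continuous, with $F'=u-v\geq0$. By (\ref{eq-h}),
$v-1\in L^{2}(\R)$.

The limits of the monotone function $F$ at $\pm\infty$ are also those of
$p_{2}*F=P*(v-1)$. They are zero, because this is a convolution of two square
integrable functions. Hence $F=0$, and by (\ref{eq-h}) the function $h\psi$ is almost
everywhere constant for almost every parameter. The functions $\psi$ of two different
parameters are not proportional, so $h=0$ almost everywhere. Thus $g$ is constant, and
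$m$ is a multiple of $m_{J}$. $\square$

\end{document}
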